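\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{I}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hind}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Optimal complexity bounds for\\sequential MCMC methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sequential Markov chain Monte Carlo (MCMC) methods try to carry the good high-dimensional behaviour of batch MCMC over to online inference in state-space models. We determine, up to a universal constant, the worst-case cost of turning a batch sampler into an online one. It is governed by the average mutual information $I$ between the current state and the future observations, given the past ones. Particle methods can need $\mathrm{e}^{I}$ particles. We give a real-time algorithm which re-samples $O(\varepsilon^{-2}I\log n)$ states at time $n$ and tracks the posterior of the entire path to average total-variation error $\varepsilon$. Apart from a sampler for windows of the path, it needs nothing from the model: no mixing, filter stability, compactness or log-concavity. A lower bound for black-box methods matches the cost in information, accuracy and horizon simultaneously. A randomised variant is $(1+1/m)$-competitive with exact Bayesian updating on every data sequence, at an expected $O(m\log n)$ states per step.
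\end{abstract}

\section{Introduction}

Sequential Markov chain Monte Carlo (MCMC) methods go back to \citet{berzuini1997}. Whenever an observation arrives, they run a Markov chain which extends the paths produced at the previous step. The hope is that the resulting filter inherits the polynomial dependence on dimension which MCMC often has in batch problems, and this has motivated their use in high-dimensional filtering \citep{septier2016,ruzayqat2024}. \citet{finke2020}, who call these algorithms MCMC particle filters (MCMC-PFs), proved a law of large numbers, a central limit theorem and, for strongly mixing models, time-uniform error bounds. Their variance formula also shows a limitation. Even with perfectly mixing kernels, an MCMC-PF only reproduces the corresponding particle filter, and the fully-adapted particle filter still degenerates in high dimensions \citep{snyder2015}. This leaves a basic question open: if batch MCMC works for a model, how much more does online inference cost?

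Several methods revisit old states. Updating the whole path \citep{yang2013} costs order $n$ at time $n$. Methods which update a window of fixed length \citep{doucet2006,polson2008,ruzayqat2022} rely on the model forgetting its past. So does the analysis of the closest algorithm to ours, the decayed MCMC filter of \citet{marthi2002}, which updates a state of age $\ell$ with frequency proportional to $\ell^{-1-\delta}$. Other guarantees use special structure, such as weak spatial interactions together with mixing \citep{rebeschini2015}, or log-concavity in a static model \citep{lee2019}. We know of no general result which avoids both the growing cost of the first approach and the model assumptions of the others.

This work answers the question for arbitrary state-space models. Let $I$ be the time average of $\MI(X_c;Y_{c+1:T}\mid Y_{1:c})$. For a state of $d$ bits, $I\le d\log 2$ whatever the dynamics, and there is a similar bound on $\R^d$. Put $\mu\coloneqq\min\{I/\varepsilon^2,T\}$. We show that, to reach average accuracy $\varepsilon$ over $T$ time steps,
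\[
 \Theta\bigl(\mu\log(\mathrm{e}T/\mu)\bigr)\ \text{re-sampled states per step}
\]
are sufficient and, in the worst case, necessary. The upper bound holds for the joint law of the whole path, in real time, and with inexact MCMC draws. The lower bound holds already for the law of the latest state, and for adaptive methods which may also evaluate the likelihood. Because no forgetting is assumed, the state may contain static parameters. For data which do not come from the model, we prove a bound that holds for each individual sequence.

Two ingredients are borrowed. \citet{sharan2018} used a mutual information in place of a mixing time, to show that the last $I/\varepsilon$ observations suffice to predict the next one with average Kullback--Leibler error $\varepsilon$; their $I$ is the information between past and future observations. A bounded window cannot do the same for the hidden state, as a static parameter shows. Rebuilding at geometrically spaced scales, with the work spread out in the background, is a classical device for dynamic data structures \citep{bentley1980,overmars1981}. Geometrically spaced rejuvenation also appears in particle methods for static models \citep{chopin2002}.

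\section{Look-back samplers}

\subsection{Notation}

We write $x_{a:b}\coloneqq(x_a,\dots,x_b)$ and $a^+\coloneqq\max\{a,0\}$. For probability measures $\nu,\nu'$, the total-variation distance is $\lVert\nu-\nu'\rVert\coloneqq\sup_A\lvert\nu(A)-\nu'(A)\rvert$ and the Kullback--Leibler divergence is $\KL(\nu\|\nu')$. Conditional mutual information is denoted by $\MI(\,\cdot\,;\,\cdot\mid\cdot\,)$. We use the chain rules and data-processing inequalities for these quantities freely, as well as Pinsker's inequality $\lVert\nu-\nu'\rVert^2\le\KL(\nu\|\nu')/2$ \citep[see, e.g.,][]{cover2006}.

\subsection{Path-space model}

Let $(X_n)_{n\ge1}$ be a Markov chain on Polish spaces $E_n$ with transition kernels $L_n$, where $X_0$ is a constant. Given this chain, the observations $Y_n$ are independent, take values in Polish spaces, and have densities $g_n(X_n,\cdot)$. For $0\le c<s$, the \emph{window posterior} is the law of $X_{c+1:s}$ given $X_c=x_c$ and $Y_{c+1:s}=y_{c+1:s}$:
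\[
 \Pi_{c,s}(x_c,\dd x_{c+1:s})\coloneqq\frac{1}{Z_{c,s}(x_c)}\prod_{t=c+1}^{s}L_t(x_{t-1},\dd x_t)\,g_t(x_t,y_t).
\]
We set $Z_{s,s}\coloneqq1$. So that these kernels are defined everywhere, we take all normalising constants $Z_{c,s}(x_c)$ to be positive and finite. This holds, for instance, if each $g_t(\cdot,y_t)$ is positive and bounded.

Our target at time $n$ is the joint smoothing distribution $\pi_n\coloneqq\Pi_{0,n}$. The marginals of $\pi_s$ on $x_{1:c}$ and on $x_c$ are denoted by $\pi_{1:c|s}$ and $\pi_{c|s}$. The effect of later observations on the first $c$ states is described by
\[
 \omega_{c,s}(x_c)\coloneqq\log\frac{Z_{0,c}\,Z_{c,s}(x_c)}{Z_{0,s}}=\log\frac{\dd\pi_{1:c|s}}{\dd\pi_c}(x_{1:c}),\qquad 1\le c\le s.
\]
Unless stated otherwise, $\E$ averages over states and data generated by the model. We define the \emph{hindsight information} by
\begin{equation}\label{eq:hindsight}
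 \hind_T\coloneqq\frac1T\sum_{c=1}^{T}\MI(X_c;Y_{c+1:T}\mid Y_{1:c})=\frac1T\sum_{c=1}^{T}\E\,\omega_{c,T}(X_c).
\end{equation}
It measures how much remains to be learned about the current state, and not how long this takes. The following standard estimates, proved in Appendix~\ref{app:examples}, show that it is typically at most of the order of the dimension, up to logarithms.

\begin{lemma}\label{lem:information}
Fix $c<T$ and write $i_c\coloneqq\MI(X_c;Y_{c+1:T}\mid Y_{1:c})$.
\begin{enumerate}
\item If $E_c$ is finite, then $i_c\le\log\lvert E_c\rvert$.
\item Let $E_c=\R^d$ and let $\nu_x$ be the law of $Y_{c+1:T}$ given $X_c=x$. Suppose that $\KL(\nu_x\|\nu_{x'})\le\Lambda\lvert x-x'\rvert^2$ for some $\Lambda>0$ and all $x,x'$, and that $\E\lvert X_c-\E[X_c\mid Y_{1:c}]\rvert^2\le R^2$. Then
\[
 i_c\le\frac d2\Bigl[1+\log\Bigl(1+\frac{2\Lambda R^2}{d}\Bigr)\Bigr].
\]
\end{enumerate}
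\end{lemma}

For example, suppose that $X_{n+1}$ is a $b$-Lipschitz function of $X_n$ plus Gaussian noise with covariance $\sigma^2\mathrm{Id}$. Then $\Lambda=b^2/(2\sigma^2)$ works for any observation densities, and the dynamics need not be contractive. If that function is jointly $b$-Lipschitz in the state and a static parameter, and the parameter is appended to the state, then $\Lambda=Tb^2/(2\sigma^2)$ works. This only adds a logarithmic factor.

\subsection{Generic look-back algorithm}

Algorithm~\ref{alg:random} maintains a single path and has one tuning parameter, $m\in\N$. If its look-back length $D_n$ were always $1$, it would be the fully-adapted MCMC-PF with one particle, drawn at stationarity. Here $D_n$ is heavy-tailed, so a state of age $\ell$ is re-sampled with probability of order $m/\ell$. This is the endpoint $\delta=0$ of the frequencies used by \citet{marthi2002}.

\begin{algorithm}[random look-back]\label{alg:random}
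At time $n\ge1$,
\begin{enumerate}
\item draw $D_n\in\N$ independently, with $\Prob(D_n>\ell)=\dfrac{m+1}{m+1+\ell}$ for $\ell=0,1,\dots$;
\item set $c\coloneqq(n-D_n)^+$, keep $\xi_{1:c}$, and draw $\xi_{c+1:n}\sim\Pi_{c,n}(\xi_c,\cdot)$;
\item output $\xi_{1:n}$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:random} uses exact draws, and it occasionally stops to process a very long window. Algorithm~\ref{alg:realtime} has neither drawback. It runs one sampler at each level $k=0,1,\dots$, and level $k$ is allowed $2^k$ time steps per window. We write $\widehat\Pi^k_{c,s}(x_c,\cdot)$ for the law of the output of the level-$k$ \emph{window sampler}, given $x_c$ and $y_{c+1:s}$. Typically this is an MCMC chain targeting $\Pi_{c,s}(x_c,\cdot)$, with a specified initialisation and number of iterations.

\begin{algorithm}[real-time look-back]\label{alg:realtime}
Let $M\coloneqq6m+3$. There is a job $(0,j)$ for every $j\ge1$, and a job $(k,j)$ for every $k\ge1$ and $j\ge3m+1$. For job $(k,j)$, put $s\coloneqq j2^k$ and $c\coloneqq(j-M)^+2^k$. The job starts when $y_s$ arrives and is completed before $y_{s+2^k}$ arrives. It returns a path $\xi_{1:s}$ obtained as follows:
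\begin{enumerate}
\item if $c>0$, take $\xi_{1:c}$ from the path returned by its \emph{parent}, job $(k+1,\lfloor j/2\rfloor-1)$;
\item draw $\xi_{c+1:s}\sim\widehat\Pi^k_{c,s}(\xi_c,\cdot)$, using fresh randomness.
\end{enumerate}
The output at time $n$ is the path returned by job $(0,n)$.
\end{algorithm}

The algorithm is well defined. If $c>0$, then $j\ge6m+4$, so the parent exists. The parent is completed before time $\lfloor j/2\rfloor2^{k+1}\le s$, and its path has length at least $(j-3)2^k\ge c$. Prefixes are passed by reference, not copied.

\subsection{Computational cost}\label{sec:cost}

At time $n$, the expected window length in Algorithm~\ref{alg:random} is
\[
 \sum_{\ell=0}^{n-1}\frac{m+1}{m+1+\ell}\le(m+1)\log(1+n/m).
\]
In Algorithm~\ref{alg:realtime}, level $k\ge1$ is idle until time $(3m+1)2^k$, so at most $\log_2(2+n/m)$ levels are active at time $n$. Each handles at most $M2^k$ states in $2^k$ time steps, and $M\le9m$.

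Suppose that sampling a window of length $\ell$, at any level in use, costs at most $W(\ell)$, where $W(\ell)/\ell$ is non-decreasing. If each job is spread evenly over its allotted time, the work at step $n$ is at most
\begin{equation}\label{eq:cost}
 9m\log_2(2+n/m)\,\frac{W(n)}{n}.
\end{equation}
A nearly linear window sampler thus gives polylogarithmic work at every step. For any $W$, the first $T$ outputs together cost $O(m\log T)$ times the cost $W(T)$ of one batch run.

\section{Main Results}

This section states a guarantee for arbitrary data (Proposition~\ref{prop:competitive}), an error bound for the real-time algorithm (Proposition~\ref{prop:error}) and a matching lower bound (Proposition~\ref{prop:minimax}). The proofs are in Appendix~\ref{app:proofs}. Throughout, $q_n$ is the law of the output at time $n$, given the data.

\subsection{Assumptions}

When the draws are inexact, we make the following assumption about the window samplers.

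\begin{description}
\item[(A1)] There are $\gamma_k\ge0$ with $\sum_{k\ge0}\gamma_k\le\gamma$ such that, for the window $(c,s]$ of every level-$k$ job,
\[
 \E\bigl\lVert\widehat\Pi^k_{c,s}(X_c,\cdot)-\Pi_{c,s}(X_c,\cdot)\bigr\rVert\le\gamma_k.
\]
\end{description}
One may take $\gamma_k=\gamma/((k+1)(k+2))$. The samplers only need to work on average over boundary states and data generated by the model. Nothing is required uniformly over the boundary states which the algorithm itself produces.

To pass from time averages to bounds at every single time, we also use the following.

\begin{description}
\item[(B1)] The model is stationary: the spaces do not depend on $n$, $g_n=g$ for $n\ge1$, $L_n=L$ for $n\ge2$, and the law of $X_1$ is invariant under $L$.
\end{description}
The kernel $L$ need not be ergodic.

\subsection{Competitive bound}

\begin{proposition}[arbitrary data]\label{prop:competitive}
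For any $m,T\in\N$, there are probability vectors $(w_{c,s})_{s=c}^{T}$, $1\le c\le T$, depending only on $m$ and $T$, such that Algorithm~\ref{alg:random} satisfies the following for every model.
\begin{enumerate}
\item For all data $y_{1:T}$ and all paths $x_{1:T}$,
\begin{equation}\label{eq:pathwise}
 \sum_{n=1}^T\log\frac{\dd\pi_n}{\dd q_n}(x_{1:n})\le\frac1m\sum_{c=1}^T\sum_{s=c}^Tw_{c,s}\,\omega_{c,s}(x_c).
\end{equation}
\item For all data $y_{1:T}$,
\[
 \sum_{n=1}^T\KL(\pi_{1:n|T}\|q_n)\le\Bigl(1+\frac1m\Bigr)\sum_{n=1}^T\KL(\pi_{1:n|T}\|\pi_n).
\]
\item For data generated by the model,
\begin{equation}\label{eq:kl}
 \frac1T\sum_{n=1}^T\E\KL(\pi_n\|q_n)\le\frac{\hind_T}{m}.
\end{equation}
\end{enumerate}
\end{proposition}

The version of the density in \eqref{eq:pathwise} is specified in the proof. Part 2 judges the algorithm and exact Bayesian updating against what is known at time $T$, and finds them within a factor $1+1/m$ of each other.

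Part 1 covers arbitrary misspecification. On finite state spaces, $\omega_{c,s}(x_c)\le-\log\pi_{c|c}(x_c)$. Consider any hidden path of positive posterior probability, however it and the data were produced. The cumulative logarithmic loss of $q_n$ on this path exceeds that of $\pi_n$ by at most $1/m$ times the cumulative loss of the exact marginal filter.

\subsection{Error bound}

\begin{proposition}[real-time sampling]\label{prop:error}
Consider Algorithm~\ref{alg:realtime} for any model and any $m,T\in\N$. With exact window samplers, \eqref{eq:kl} holds. Under \textup{(A1)},
\begin{equation}\label{eq:tv}
 \frac1T\sum_{n=1}^T\E\lVert\pi_n-q_n\rVert\le3\sqrt{\frac{\hind_T}{2m}}+2\gamma.
\end{equation}
Under the additional Assumption~\textup{(B1)}, for every $n\ge1$,
\begin{equation}\label{eq:uniform}
 \E\lVert\pi_n-q_n\rVert\le6\sqrt{\frac{\hind_{2n}}{m}}+2\gamma.
\end{equation}
\end{proposition}

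In particular, for every stationary model on $\{0,1\}^d$, choosing $m$ of order $d/\varepsilon^2$ and $\gamma=\varepsilon/4$ keeps the expected error on the entire path below $\varepsilon$ at all times. Expectations can be estimated by averaging $N$ independent copies. For a path functional bounded by $1$, the mean absolute error is then at most $N^{-1/2}+2\E\lVert\pi_n-q_n\rVert$.

The idea of the proof is as follows. For $t<s$, observation $s$ carries an amount of information
\begin{equation}\label{eq:J}
 J(t,s)\coloneqq\MI(X_t;Y_s\mid X_{1:t-1},Y_{1:s-1})
\end{equation}
about transition $t$. Exactly this amount is added to the expected Kullback--Leibler error at each step until state $t$ is re-sampled in the light of $y_s$. The algorithm keeps this delay below $(s-t)/m$. The chain rule then gives $\sum_{t<s\le T}(s-t)J(t,s)=T\hind_T$, however slowly $J$ decays.

The algorithm also benefits from forgetting when it is present. The proof only involves pairs with $s-t>m$. Hence, if $J(t,s)\le C\rho^{s-t}$ for some $\rho<1$, the right-hand side of \eqref{eq:kl} can be replaced for Algorithm~\ref{alg:realtime} by $(C/m)\sum_{\ell>m}\ell\rho^\ell$, which is exponentially small in $m$.

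\subsection{Minimax cost}

A \emph{black-box scheme} is a randomised algorithm which is told the horizon $T$, the spaces and the kernels $L_n$, and which receives $y_n$ at time $n$. It may then make any number of adaptively chosen requests of two kinds:
\begin{itemize}
\item an exact draw from $\Pi_{c,s}(x,\cdot)$, for any $0\le c<s\le n$ and $x\in E_c$, at price $s-c$;
\item the value $g_s(x,y_s)$, for any $s\le n$ and $x\in E_s$, at price $1$.
\end{itemize}
It has no other access to the functions $g_s$. All other computation and all storage are free. At each time $n$ it outputs a state in $E_n$, whose law given the data we denote by $q_{n|n}$. Its \emph{error} is $T^{-1}\sum_{n\le T}\E\lVert\pi_{n|n}-q_{n|n}\rVert$, and its \emph{cost} is its expected total price divided by $T$.

Let $C^\star(I,\varepsilon,T)$ be the infimum of those $C$ for which some scheme has error at most $\varepsilon$ and cost at most $C$ on every model with finite spaces and $\hind_T\le I$.

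\begin{proposition}[minimax cost]\label{prop:minimax}
There are universal constants $a_1,a_2>0$ such that the following holds for all $I\ge1$, $0<\varepsilon\le1/150$ and $T\ge4$, with $\mu\coloneqq\min\{I/\varepsilon^2,T\}$.
\begin{enumerate}
\item $a_1\,\mu\log(\mathrm{e}T/\mu)\le C^\star(I,\varepsilon,T)\le a_2\,\mu\log(\mathrm{e}T/\mu)$. Algorithm~\ref{alg:realtime} attains the upper bound, even if the error is measured on the whole path.
\item Suppose that the scheme is instead given functions $f_n\colon E_n\to[-1,1]$ and must estimate $\pi_{n|n}(f_n)$ with time-averaged mean absolute error at most $\varepsilon$. Then the minimax cost lies between $a_1\varepsilon^{-2}\mu$ and $a_2\varepsilon^{-2}\mu\log(\mathrm{e}T/\mu)$. Independent copies of Algorithm~\ref{alg:realtime} attain the upper bound.
\end{enumerate}
\end{proposition}

Thus, in the worst case, sampling the whole path costs only a constant factor more than sampling the latest state. Weighting by the likelihood, resampling and data-dependent window lengths cannot improve the order of the cost.

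\section{Comparison with MCMC-PFs}

\subsection{Exponential versus linear cost}

The same information controls the cost of MCMC-PFs, but through its exponential. We recall why, using the standard argument for the sample size of importance sampling \citep[cf.][]{chatterjee2018}.

Suppose that coordinate $c$ of the output at time $T$ must be one of $N$ states generated before $y_{c+1}$ arrived. This is so whenever each particle extends one from the previous generation, whatever the MCMC kernels. For fixed $x$, the variable $\exp\omega_{c,T}(x)$ has conditional mean $1$ given $Y_{1:c}$. By Markov's inequality and a union bound, the probability that one of the $N$ states has $\omega_{c,T}>r+\log N$ is at most $\mathrm{e}^{-r}$. Therefore
\[
 \E\lVert\pi_T-q_T\rVert\ge\Prob\bigl(\omega_{c,T}(X_c)>r+\log N\bigr)-\mathrm{e}^{-r},\qquad r>0.
\]

Now take $d$ independent copies of a fixed model, as in the Gaussian experiment of \citet{finke2020}. Then $\omega_{c,T}(X_c)$ is a sum of $d$ independent and identically distributed terms, and its mean $i_c$ is proportional to $d$. If $0<i_c<\infty$ and $\log N\le(1-\delta)i_c$ for a fixed $\delta>0$, the error tends to $1$ as $d\to\infty$. This applies already with $c=T-1$. Storing more candidate pasts therefore has a cost which is exponential in the information, whereas re-sampling the past has a cost which is linear in it.

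\subsection{Illustration}

The following examples show that nearly linear window samplers exist for models which need not forget their past. The second model is discrete.

\begin{example}[quantised observations]\label{ex:quantised}
Let $X_1$ be Gaussian on $\R^d$, and let $X_n$ be $A_nX_{n-1}$ plus independent Gaussian noise, whose covariance may be singular. We observe the coordinate-wise integer part of $U_n\coloneqq C_nX_n+V_n$, where the $V_n$ are independent standard normal vectors in $\R^d$. Assume only that $\lVert C_n\rVert$, $\lVert A_n\cdots A_{c+1}\rVert$ and $\E\lvert X_n\rvert^2$ are bounded by a fixed polynomial in $n$ and $d$. This allows static coefficients, random walks and unobserved directions.

On a window, alternate between drawing $X$ given $U$, using a simulation smoother \citep{durbin2002}, and drawing $U$ given $X$ and $y$. Appendix~\ref{app:examples} shows that $O(\log(\ell d/\gamma_k))$ sweeps suffice for a window of length $\ell$, and that $\hind_T=O(d\log(dT))$. Each sweep costs $O(\ell d^3)$, counting a univariate Gaussian or truncated Gaussian draw as one operation. By \eqref{eq:cost} and \eqref{eq:tv}, average error $\varepsilon$ is reached with $O(\varepsilon^{-2}d^4\log^3(dT/\varepsilon))$ operations per time step.
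\end{example}

\begin{example}[coupled finite chains]\label{ex:finite}
Let $X_n$ consist of $d$ independent chains on $\{1,\dots,r\}$ with arbitrary, possibly reducible, transition matrices. Suppose that, for all data,
\[
 g_n(x,y_n)=\prod_ig^i_n(x^i)\,\exp\sum_{i<j}h^{ij}_n(x^i,x^j),
\]
where the $g_n^i$ are positive. Suppose also that $\beta_{ij}=\beta_{ji}\coloneqq\sum_n\sup\lvert h^{ij}_n\rvert$ satisfies $\sum_{j\ne i}\beta_{ij}\le1/2$ for each $i$.

Use the random-scan Gibbs sampler which updates the entire trajectory of one chain in the window by forward filtering and backward sampling. Changing trajectory $j$ perturbs the conditional log-density of trajectory $i$ by a function of oscillation at most $4\beta_{ij}$. It therefore moves the conditional law by at most $\beta_{ij}$ in total variation. By path coupling \citep{bubley1997}, the expected number of differing trajectories contracts by a factor $1-1/(2d)$ per update. Hence $\lceil2d\log(d/\gamma_k)\rceil$ updates suffice, each costing $O(\ell r(r+d))$. Since $\hind_T\le d\log r$, the work at step $n$ is polynomial in $d$, $r$, $1/\varepsilon$ and $\log n$.
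\end{example}

\section{Conclusion}

We have shown that any sampler for window posteriors yields a real-time sampler of the joint smoothing distribution. The overhead is linear in the hindsight information and logarithmic in time, and no black-box scheme has a smaller worst-case order. Wherever window posteriors can be sampled efficiently, neither high dimension nor lack of forgetting is an additional obstacle to online inference.

The results have limits. They do not make a hard batch problem easy. The algorithms store the data and the path, are biased for fixed $m$, and do not provide an unbiased likelihood estimate as stationary MCMC-PFs do. The total-variation bounds are averages over data from the model, and only Parts 1 and 2 of Proposition~\ref{prop:competitive} apply to arbitrary data. Finally, Proposition~\ref{prop:minimax} does not cover schemes which can also obtain the constants $Z_{c,s}(x)$ or sample tempered windows.

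\appendix

\section{Error decomposition}\label{app:decomposition}

This appendix computes the error of a path whose states were drawn with different amounts of data. Both upper bounds rest on it.

\subsection{Notation}

For $1\le t\le s$, the conditional law of $X_t$ given $(X_{1:t-1},Y_{1:s})$ is
\[
 P_{t|s}(x_{t-1},\dd x_t)\coloneqq L_t(x_{t-1},\dd x_t)\,g_t(x_t,y_t)\,\frac{Z_{t,s}(x_t)}{Z_{t-1,s}(x_{t-1})}.
\]
Thus $\Pi_{c,s}=P_{c+1|s}\otimes\dots\otimes P_{s|s}$. A \emph{schedule} at time $n$ is a non-decreasing integer-valued function $\tau$ on $\{1,\dots,n\}$ with $t\le\tau(t)\le n$. It defines the path law
\[
 q^\tau\coloneqq P_{1|\tau(1)}\otimes\dots\otimes P_{n|\tau(n)}.
\]

\subsection{Error of a fixed schedule}

\begin{lemma}\label{lem:schedule}
For any schedule $\tau$ at time $n$ which does not depend on the data, $\pi_n$ and $q^\tau$ are equivalent, and
\begin{align}
 \log\frac{\dd\pi_n}{\dd q^\tau}(x_{1:n})&=\sum_{c=1}^{n-1}\bigl[\omega_{c,\tau(c+1)}-\omega_{c,\tau(c)}\bigr](x_c),\label{eq:density}\\
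 \E\KL(\pi_n\|q^\tau)&=\sum_{t=1}^n\ \sum_{s=\tau(t)+1}^nJ(t,s).\label{eq:stale}
\end{align}
Moreover, for every $T$,
\begin{equation}\label{eq:moment}
 \sum_{1\le t<s\le T}(s-t)J(t,s)=T\hind_T.
\end{equation}
\end{lemma}

\begin{proof}
The factors $L_tg_t$ cancel in the density ratio. Since $\tau(n)=n$, what remains is
\[
 \frac1{Z_{0,n}}\prod_{t=1}^n\frac{Z_{t-1,\tau(t)}(x_{t-1})}{Z_{t,\tau(t)}(x_t)}
 =\frac{Z_{0,\tau(1)}}{Z_{0,\tau(n)}}\prod_{c=1}^{n-1}\frac{Z_{c,\tau(c+1)}(x_c)}{Z_{c,\tau(c)}(x_c)}.
\]
Writing the leading factor as $\prod_{c<n}Z_{0,\tau(c)}/Z_{0,\tau(c+1)}$ gives \eqref{eq:density}.

By the chain rule for divergences,
\begin{align*}
 \E\KL(\pi_n\|q^\tau)&=\sum_{t=1}^n\E\KL\bigl(P_{t|n}(X_{t-1},\cdot)\,\|\,P_{t|\tau(t)}(X_{t-1},\cdot)\bigr)\\
 &=\sum_{t=1}^n\MI(X_t;Y_{\tau(t)+1:n}\mid X_{1:t-1},Y_{1:\tau(t)}).
\end{align*}
Expanding each term over the observations gives \eqref{eq:stale}.

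Finally, the chain rule in both arguments and the Markov property give
\[
 \sum_{t=1}^c\sum_{s=c+1}^TJ(t,s)=\MI(X_{1:c};Y_{c+1:T}\mid Y_{1:c})=\MI(X_c;Y_{c+1:T}\mid Y_{1:c}).
\]
Summing over $c$ counts each pair $(t,s)$ exactly $s-t$ times, which proves \eqref{eq:moment}.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{The competitive bound}

\begin{proof}[Proof of Proposition~\ref{prop:competitive}]
Let $\tau_n(t)$ be the last time $r\in\{t,\dots,n\}$ with $D_r>r-t$, that is, the last time at which state $t$ was drawn. Then $\tau_n$ is a schedule. By induction on $n$, the output has law $q^{\tau_n}$ given $D_{1:n}$. Hence $q_n=\E_Dq^{\tau_n}$, where $\E_D$ averages over the look-back lengths only. We use the version $\dd q_n/\dd\pi_n\coloneqq\E_D[\dd q^{\tau_n}/\dd\pi_n]$ determined by \eqref{eq:density}.

\emph{Expected delays.} Write $(a)_k\coloneqq a(a+1)\cdots(a+k-1)$, with $(a)_0\coloneqq1$. For $t\le s\le n$ and $\ell\coloneqq s-t$,
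\[
 \Prob(\tau_n(t)<s)=\prod_{i=\ell}^{n-t}\frac{i}{m+1+i}=\frac{(\ell)_{m+1}}{(n+1-t)_{m+1}}.
\]
Because $m/(v)_{m+1}=1/(v)_m-1/(v+1)_m$, the sum over $n$ telescopes. With $u\coloneqq T+1-t$,
\begin{equation}\label{eq:delay}
 \Delta(t,s)\coloneqq\sum_{n=s}^T\Prob(\tau_n(t)<s)=\frac1m\Bigl[\ell-\frac{(\ell)_{m+1}}{(u+1)_m}\Bigr].
\end{equation}

\emph{Summing the densities.} Expand each bracket in \eqref{eq:density} into increments $\omega_{c,s}-\omega_{c,s-1}$, $c<s\le n$. Such an increment occurs precisely when $\tau_n(c)<s\le\tau_n(c+1)$. Since $\tau_n$ is non-decreasing, this has probability $\Prob(\tau_n(c)<s)-\Prob(\tau_n(c+1)<s)$. Therefore
\begin{equation}\label{eq:sum}
 \sum_{n=1}^T\E_D\log\frac{\dd\pi_n}{\dd q^{\tau_n}}(x_{1:n})
 =\sum_{1\le c<s\le T}\bigl[\Delta(c,s)-\Delta(c+1,s)\bigr]\bigl[\omega_{c,s}-\omega_{c,s-1}\bigr](x_c).
\end{equation}
Fix $c$ and put $u\coloneqq T+1-c$. By \eqref{eq:delay},
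\[
 m\bigl[\Delta(c,s)-\Delta(c+1,s)\bigr]=1-\frac{\varphi(s-c)}{(u)_{m+1}},\qquad
 \varphi(\ell)\coloneqq(m+1)u\,(\ell)_m-m\,(\ell-1)_{m+1}.
\]
Here $\varphi(0)=0$ and $\varphi(u)=(u)_{m+1}$. For $0\le\ell<u$,
\[
 \varphi(\ell+1)-\varphi(\ell)=m(m+1)\,(\ell+1)_{m-1}\,(u-\ell)>0.
\]
So $w_{c,s}\coloneqq[\varphi(s-c+1)-\varphi(s-c)]/(u)_{m+1}$, $c\le s\le T$, is a probability vector, and
\[
 m\bigl[\Delta(c,s)-\Delta(c+1,s)\bigr]=\sum_{r=s}^Tw_{c,r}.
\]
Substitute this into \eqref{eq:sum}, exchange the sums over $r$ and $s$, and use $\omega_{c,c}=0$. This shows that \eqref{eq:sum} equals the right-hand side of \eqref{eq:pathwise}. Jensen's inequality gives $\log(\dd\pi_n/\dd q_n)\le\E_D\log(\dd\pi_n/\dd q^{\tau_n})$, which proves Part 1.

For Part 2 we may assume that its right-hand side is finite. Add $\sum_n\omega_{n,T}(x_n)$ to both sides of \eqref{eq:pathwise} and integrate against $\pi_T$. The left-hand side becomes $\sum_n\KL(\pi_{1:n|T}\|q_n)$. On the right-hand side, use
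\[
 \pi_T(\omega_{c,s})=\KL(\pi_{1:c|T}\|\pi_c)-\KL(\pi_{1:c|T}\|\pi_{1:c|s})\le\KL(\pi_{1:c|T}\|\pi_c).
\]

For Part 3, evaluate \eqref{eq:pathwise} at $(X_{1:T},Y_{1:T})$ and take expectations. Each term is a log-likelihood ratio evaluated under its numerator, so its negative part is integrable. It remains to note that $\E\,\omega_{c,s}(X_c)=\MI(X_c;Y_{c+1:s}\mid Y_{1:c})\le\MI(X_c;Y_{c+1:T}\mid Y_{1:c})$.
\end{proof}

\subsection{The real-time error bound}

Fix $n$. Starting from job $(0,n)$, follow parents until reaching a job with $c=0$, at level $K$, say. Let $(c_k,s_k]$ be the window of the level-$k$ job in this sequence, and put $c_{-1}\coloneqq n$. By construction, $s_0=n$ and
\begin{equation}\label{eq:gaps}
 2\cdot2^{k-1}\le s_{k-1}-s_k\le3\cdot2^{k-1},\qquad c_{k-1}=s_{k-1}-M2^{k-1},\qquad1\le k\le K.
\end{equation}
Hence $0=c_K<\dots<c_0<c_{-1}$. The output states with indices in $(c_k,c_{k-1}]$ were drawn by the level-$k$ job. Define $\tau_n(t)\coloneqq s_k$ on that interval. Then $\tau_n$ is a schedule, and with exact window samplers the output has law $q^{\tau_n}$.

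\begin{lemma}\label{lem:fresh}
For $1\le t\le n$, we have $m(n-\tau_n(t))\le\tau_n(t)-t$. Consequently,
\begin{equation}\label{eq:cone}
 \tau_n(t)<s\le n\quad\Longrightarrow\quad1\le n-s+1<(s-t)/m.
\end{equation}
\end{lemma}

\begin{proof}
Let $t\in(c_k,c_{k-1}]$. If $k=0$, then $\tau_n(t)=n$ and the claim is trivial. Otherwise \eqref{eq:gaps} gives $n-s_k<6\cdot2^{k-1}$ and
\[
 s_k-t\ge s_k-c_{k-1}\ge(M-3)2^{k-1}=6m\,2^{k-1}.
\]
For \eqref{eq:cone}, note that $m(n-s+1)\le m(n-\tau_n(t))\le\tau_n(t)-t<s-t$.
\end{proof}

The next lemma allows the window samplers to be judged under the model, although they are run from approximate boundary states.

\begin{lemma}\label{lem:inexact}
Under \textup{(A1)}, $\E\lVert\pi_n-q_n\rVert\le3\E\lVert\pi_n-q^{\tau_n}\rVert+2\gamma$.
\end{lemma}

\begin{proof}
Fix the data. Write $q\coloneqq q^{\tau_n}$ and $e_k(x_{c_k})\coloneqq\lVert\widehat\Pi^k_{c_k,s_k}(x_{c_k},\cdot)-\Pi_{c_k,s_k}(x_{c_k},\cdot)\rVert$. Let $\rho_k$ be the density of $\pi_n$ with respect to $q$ when both are restricted to the first $c_k$ coordinates. Put $B_k\coloneqq\{\rho_k<1/2\}$ and $B\coloneqq\bigcup_kB_k$.

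The sets $B_k\setminus\bigcup_{i>k}B_i$ partition $B$, and the $k$th depends only on the first $c_k$ coordinates. Hence $\pi_n(B)\le q(B)/2$, which implies $q(B)\le2\lVert\pi_n-q\rVert$.

Construct an exact path with law $q$ and an inexact path with law $q_n$ block by block, for $k=K,\dots,0$. Use a maximal coupling of the next blocks for as long as the paths agree. Given agreement so far, they separate in block $k$ with probability at most $e_k$. If they separate there, then the exact path lies either in $B$ or outside $B_k$. Since $\rho_k\ge1/2$ outside $B_k$,
\[
 \lVert q-q_n\rVert\le q(B)+\sum_kq(e_k\mathbf{1}_{B_k^{\mathrm{c}}})\le2\lVert\pi_n-q\rVert+2\sum_k\pi_n(e_k).
\]
Finally, $\E\,\pi_n(e_k)=\E\,e_k(X_{c_k})\le\gamma_k$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
By \eqref{eq:cone}, a fixed pair $(t,s)$ contributes to \eqref{eq:stale} for at most $(s-t)/m$ values of $n$. So \eqref{eq:moment} gives
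\[
 \sum_{n=1}^T\E\KL(\pi_n\|q^{\tau_n})\le\frac1m\sum_{t<s\le T}(s-t)J(t,s)=\frac{T\hind_T}{m}.
\]
This is \eqref{eq:kl}. Lemma~\ref{lem:inexact} and the inequalities of Pinsker and Jensen then give \eqref{eq:tv}.

Now assume (B1). For $t\ge2$, the Markov property gives $J(t,s)=\MI(X_t;Y_s\mid X_{t-1},Y_{t:s-1})$. By stationarity this is a function $b(s-t)$ of the lag alone. The remaining terms $a(s)\coloneqq J(1,s)$, $s\ge2$, are non-increasing, because
\[
 a(s+1)\le\MI(X_1,Y_1,X_2;Y_{s+1}\mid Y_{2:s})=\MI(X_2;Y_{s+1}\mid Y_{2:s})=a(s).
\]
Fix $n$ and let $\sigma\coloneqq\tau_n(1)$. Lemma~\ref{lem:fresh} gives $n-\sigma\le\sigma/m$, so $\sigma\ge n/2$. By \eqref{eq:cone}, at most $\ell/m$ pairs with lag $\ell$ contribute to \eqref{eq:stale} at time $n$. Hence
\[
 \E\KL(\pi_n\|q^{\tau_n})\le\frac Sm,\qquad S\coloneqq\sigma a(\sigma+1)+\sum_{\ell=1}^{n-2}\ell\,b(\ell).
\]
On the other hand, \eqref{eq:moment} with $T=2n$ gives
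\[
 2n\hind_{2n}\ge\sum_{s=2}^{\sigma+1}(s-1)a(s)+\sum_{\ell=1}^{n-2}(2n-1-\ell)\,\ell\,b(\ell)\ge\frac n4S.
\]
Thus $\E\KL(\pi_n\|q^{\tau_n})\le8\hind_{2n}/m$, and \eqref{eq:uniform} follows in the same way as \eqref{eq:tv}.
\end{proof}

\subsection{The minimax cost}

The lower bound uses models in which information arrives with a delay at every scale. We first remove likelihood evaluations from the problem, and then count the long windows which a scheme must request.

Let $m,K\in\N$ satisfy $(m+1)2^K\le T$, and let $\eta\in(0,1/2]$ be rational. For each index $a=(k,j)$ with $0\le k<K$ and $j\ge1$, let $\theta_a$ be an independent uniform sign. This sign is \emph{born} at time $j2^k$ and \emph{observed} at time $(j+m)2^k$. It is part of the state $X_n$ for $j2^k\le n<(j+m+1)2^k$. Its observation $Y_a\in\{\pm1\}$ satisfies
\[
 \Prob(Y_a=y\mid\theta_a)=(1+\eta\kappa_a\theta_ay)/2,
\]
where the signs $\kappa=(\kappa_a)$ are fixed parameters of the likelihood. The observation at time $n$ is the collection of the at most $K$ variables $Y_a$ due at that time. We call these the \emph{delay models}.

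For every $\kappa$, the $Y_a$ are independent uniform signs. Under the posterior, the $\theta_a$ are independent, with mean $\eta\kappa_ay_a$ if already observed and mean $0$ otherwise. At any time, at most $m$ signs per level are born but not yet observed. Also $\MI(\theta_a;Y_a)\le\eta^2$, since the Kullback--Leibler divergence is at most the $\chi^2$-divergence. Hence
\begin{equation}\label{eq:delayinfo}
 \hind_T\le Km\eta^2.
\end{equation}

\begin{lemma}\label{lem:padding}
Suppose that $Km\eta^2\le I$, and that some scheme has error at most $\varepsilon$ and cost at most $C$ on all finite models with $\hind_T\le I$. Then there is a scheme with bounded total price, which only requests draws, and which has error at most $3\varepsilon$ and cost at most $2C$ on every delay model. For the estimation problem in Part 2 of Proposition~\ref{prop:minimax}, the same holds with error $5\varepsilon$.
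\end{lemma}

\begin{proof}
\emph{Padded models.} Take integers $A$ and $B$ for which $B(1\pm\eta)/(2A)$ are integers. At the observation time of $a$, add to the state an independent uniform label $\zeta_a\in\{1,\dots,B\}$. Replace the observation by
\[
 (U_a,Y_a)\coloneqq H_{a,\theta_a}(\zeta_a)\in\{1,\dots,A\}\times\{\pm1\}.
\]
Here $H_{a,\theta}$ is a map which takes each value $(u,y)$ exactly $B(1+\eta\kappa_a\theta y)/(2A)$ times. The $U_a$ are then uniform and independent of the signs $(\theta_a,Y_a)_a$, which have the same joint law as before. So the posterior of the $\theta_a$ and the hindsight information are unchanged, and the given scheme works on every padded model.

Stop the scheme, and use arbitrary outputs from then on, just before its total price would exceed $CT/\varepsilon$. By Markov's inequality, this happens with probability at most $\varepsilon$.

Now choose the maps $H_{a,\theta}$ independently and uniformly at random. The law of the data does not depend on them. So, given the data, the sets $F_{a,\theta}\coloneqq H_{a,\theta}^{-1}(U_a,Y_a)$ are independent, uniformly random subsets of prescribed sizes between $B/(4A)$ and $B/A$.

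A likelihood evaluation is a product of at most $K$ tests of the form $\zeta\in F_{a,\theta}$. A window draw is a window draw for the delay model, together with an independent uniform label from $F_{a,\theta_a}$ for each $a$ observed in the window. The stopped scheme therefore causes at most $Q\coloneqq\lceil KCT/\varepsilon\rceil$ tests and label draws. This number does not depend on $A$ or $B$.

\emph{Simulation.} On a delay model, we simulate the stopped scheme as follows. We generate the $U_a$ ourselves and obtain the signs in each window from the delay model. We draw labels uniformly from $\{1,\dots,B\}$. We answer a test positively exactly when that label has previously been drawn for the same pair $(a,\theta)$.

Couple this simulation with the run on the random padded model. In the latter, given the history, each $F_{a,\theta}$ is uniform among the sets of its size which contain the labels drawn and avoid the labels rejected. Let $B\ge2Q$, and suppose that the two runs have agreed so far. A test of a label already seen gets the same answer in both. A test of a new label is positive with probability at most $(B/A)/(B-Q)\le2/A$. A label draw returns a label already seen with probability at most $4QA/B$, and is otherwise uniform on the unseen labels. Its law is thus within $4QA/B+Q/B\le5QA/B$ of the uniform law.

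So the runs can be coupled to differ with probability at most $Q(2/A+5QA/B)$. This is at most $\varepsilon$ if first $A$ and then $B$ are large enough.

Projecting the output onto the signs and averaging over the maps and the $U_a$ cannot increase the error. Stopping and coupling each add at most $\varepsilon$ to it. For estimates, which we may clip to $[-1,1]$, they each add at most $2\varepsilon$. The expected total price of the simulation is at most $CT+\varepsilon\cdot CT/\varepsilon=2CT$.
\end{proof}

For $T/2<n\le T$, let
\[
 R_n\coloneqq\{(k,\lfloor n/2^k\rfloor-m):0\le k<K\}
\]
index the most recently observed sign at each level. These $K$ signs exist because $n>(m+1)2^{K-1}$, and they are all part of $X_n$. Let $\kappa^n$ be $\kappa$ with the entries in $R_n$ reversed. We write $\operatorname{avg}$ for the average over uniform $\kappa$, uniform data $y$ and uniform $n\in(T/2,T]$. There are at least $T/2$ such values of $n$.

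\begin{lemma}\label{lem:sensitivity}
Let $Q_n^{\kappa,y}$ be the law of the time-$n$ output of the scheme from Lemma~\ref{lem:padding}, for the delay model $\kappa$ and data $y$. Then
\[
 \operatorname{avg}\,\lVert Q_n^{\kappa,y}-Q_n^{\kappa^n,y}\rVert\le\eta\sqrt{12C/m}.
\]
\end{lemma}

\begin{proof}
Say that a window $(c,s]$ \emph{covers} $a$ if it contains both the birth time and the observation time of $a$. The law of a window draw depends on $\kappa_a$ only in this case. Indeed, a sign born by time $c$ is either fixed by the boundary state or absent from the window, and a sign born later but not observed by time $s$ is uniform.

For a covered sign, reversing $\kappa_a$ contributes a divergence of $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$. Let $N_n$ be the number of pairs consisting of a request made by time $n$ and an element of $R_n$ which it covers. The chain rule for the sequence of requests and answers, followed by data processing, gives
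\[
 \KL(Q_n^{\kappa,y}\|Q_n^{\kappa^n,y})\le3\eta^2\,\E[N_n\mid\kappa,y].
\]

Consider a request of length $\ell$ made at time $n_0$. It can cover a level-$k$ sign only if $\ell>m2^k$. It can contribute to $N_n$ at level $k$ only if $2^k\lfloor n/2^k\rfloor\le n_0\le n$, and this holds for at most $2^k$ values of $n$. So its total contribution to $\sum_nN_n$ is at most
\[
 \sum_{k\colon m2^k<\ell}2^k\le\frac{2\ell}m.
\]
The expected total length of all requests is at most $2CT$. Hence $\operatorname{avg}\E[N_n\mid\kappa,y]\le(2/T)(2/m)(2CT)=8C/m$. The inequalities of Pinsker and Jensen finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
\emph{Upper bounds.} Run Algorithm~\ref{alg:realtime} with exact draws and $m=\lceil\mu\rceil$. If $\mu=T$, all outputs up to time $T$ are exact. Otherwise, \eqref{eq:kl} and Pinsker's inequality bound the error by $\varepsilon$. Each level requests a total length of at most $MT$, so the cost is at most $9m\log_2(2+T/m)$. For Part 2, average $\lceil4/\varepsilon^2\rceil$ independent copies, each with accuracy $\varepsilon/4$.

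\emph{Lower bound in Part 1.} Let $m\coloneqq\max\{1,\lfloor\mu/5000\rfloor\}$. Since $4\le\mu\le T$, we have $m\ge\mu/10^4$, $m+1\le\mu$ and $2(m+1)\le T$. Let $K$ be the largest odd integer with $(m+1)2^K\le T$. Then
\[
 K\ge\max\{1,\log_2(T/\mu)-2\}\ge\tfrac14\bigl[1+\log_2(T/\mu)\bigr].
\]
Choose a rational $\eta>0$ with $4608\varepsilon^2\le K\eta^2\le5000\varepsilon^2$. Then $K\eta^2\le1/4$ and $Km\eta^2\le I$. So Lemmas~\ref{lem:padding} and \ref{lem:sensitivity} apply to any scheme with error $\varepsilon$ and cost $C$.

We next bound from below the distance between the marginal filters for $\kappa$ and $\kappa^n$. The $K$ signs $\kappa_ay_a\theta_a$, $a\in R_n$, are independent under both. Each is positive with probability $(1+\eta)/2$ under the first and $(1-\eta)/2$ under the second. Write $K=2r+1$. The probability of a positive majority among $K$ independent signs, each positive with probability $p$, has derivative $K\binom{2r}{r}(p(1-p))^r$ in $p$. Since $\binom{2r}r4^{-r}\ge(2K)^{-1/2}$ and $(1-\eta^2)^r\ge1/2$, the distance is at least
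\[
 \eta K\binom{2r}r4^{-r}(1-\eta^2)^r\ge\eta\sqrt{K/8}.
\]

Averaged over the second half of the horizon, the error of the scheme from Lemma~\ref{lem:padding} is at most $6\varepsilon$. Moreover, $\kappa^n$ is uniform when $\kappa$ is. The triangle inequality and Lemma~\ref{lem:sensitivity} therefore give
\[
 \eta\sqrt{K/8}\le12\varepsilon+\eta\sqrt{12C/m}.
\]
The left-hand side is at least $24\varepsilon$, so $\sqrt{K/32}\le\sqrt{12C/m}$. Thus $C\ge mK/384$, which is of order $\mu\log(\mathrm{e}T/\mu)$.

\emph{Lower bound in Part 2.} Keep $m$, take $K=1$, and choose a rational $\eta$ with $4608\varepsilon^2\le\eta^2\le5000\varepsilon^2$. For $n>T/2$, let $f_n$ be the sign indexed by $R_n$, and put $f_n\coloneqq0$ otherwise. For $n>T/2$, the filter means of $f_n$ under $\kappa$ and $\kappa^n$ differ by $2\eta$. So the two mean absolute errors sum to at least $2\eta(1-\lVert Q_n^{\kappa,y}-Q_n^{\kappa^n,y}\rVert)$. Averaging as before,
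\[
 2\eta\bigl(1-\eta\sqrt{12C/m}\bigr)\le20\varepsilon\le\eta.
\]
Hence $C\ge m/(48\eta^2)$, which is of order $\varepsilon^{-2}\mu$.
\end{proof}

\subsection{Auxiliary results needed for the examples}\label{app:examples}

\begin{proof}[Proof of Lemma~\ref{lem:information}]
Part 1 holds because mutual information is at most entropy. For Part 2, let $X'\coloneqq X_c+\sigma V$, where $V$ is an independent standard normal vector. By the chain rule,
\[
 i_c\le\MI(X_c;X'\mid Y_{1:c})+\MI(X_c;Y_{c+1:T}\mid X',Y_{1:c}).
\]
The capacity bound for the Gaussian channel, with Jensen's inequality, bounds the first term by $\frac d2\log(1+R^2/(d\sigma^2))$. Given $(X_c,X',Y_{1:c})$, the future observations have law $\nu_{X_c}$. The second term is the smallest expected divergence of $\nu_{X_c}$ from a law depending only on $(X',Y_{1:c})$. It is thus at most $\E\KL(\nu_{X_c}\|\nu_{X'})\le\Lambda d\sigma^2$. Now take $\sigma^2=1/(2\Lambda)$.
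\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex:quantised}]
Given $X_c=x$, the vector $U_{c+1:T}$ is Gaussian with means $C_tA_t\cdots A_{c+1}x$. Its covariance does not depend on $x$ and dominates the identity. So Lemma~\ref{lem:information} applies with any $\Lambda>0$ which is at least $\frac12\sum_{t=c+1}^T\lVert C_tA_t\cdots A_{c+1}\rVert^2$. This gives $\hind_T=O(d\log(dT))$.

On a window of length $\ell$, let $S\coloneqq(C_tX_t)_t\in\R^{\ell d}$ have covariance $\Sigma$ given $x_c$. Given $U$ as well, $S$ is Gaussian with covariance $G\coloneqq\Sigma(\Sigma+\mathrm{Id})^{-1}$ and mean $GU$ plus a constant. Since $\lVert G\rVert\le1$, two copies of the sampler can be coupled so that $\lvert S-S'\rvert\le\lvert U-U'\rvert$.

Given $S$ and $y$, the coordinates of $U$ are independent $\mathrm{N}(S_i,1)$ variables restricted to intervals of length $1$. Each of these laws belongs to an exponential family with natural parameter $S_i$ and variance at most $1/4$. The divergence between two members is therefore at most $(S_i-S_i')^2/8$.

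Talagrand's inequality states that the squared $2$-Wasserstein distance between $\nu$ and $\nu'$ is at most $2\KL(\nu\|\nu')$ whenever $\nu'$ is $1$-strongly log-concave \citep{otto2000}. So the new values can be coupled with $\E[\lvert U-U'\rvert^2\mid S,S']\le\lvert S-S'\rvert^2/4$.

Start one copy anywhere in the unit cube determined by $y$ and the other at stationarity. After $i$ sweeps, $\E\lvert U-U'\rvert^2\le4^{-i}\ell d$. Finally, the laws of $X$ given $U$ form an exponential family with natural parameter $U$ and statistic $S$, whose covariance is $G$. The divergence between two members is at most $\lvert U-U'\rvert^2/2$. By Pinsker's inequality, the next draw of $X$ is within $2^{-i-1}\sqrt{\ell d}$ of the window posterior in total variation, for every boundary state and all data.
\end{proof}

\end{document}
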